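# Counting the Components of a Gaussian Mixture from Its Distribution of Distances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The distribution of the distance between two independent samples is known to determine the shape of certain generic Gaussian mixtures. We ask what it reveals about the number of components when no genericity is assumed. Call two finite Gaussian mixtures in $\mathbb R^d$ *twins* if they have the same distribution of distances. For $d\le3$, the number of components of a twin of an $n$-component mixture is bounded by a polynomial in $n$. In the plane, the worst case lies between $\lfloor (n+1)^2/4\rfloor$ and $Cn^2\log^2(2n)$. For every $d\ge4$, some nine-component mixture has twins with arbitrarily many components. Finally, every twin of a single Gaussian is a single Gaussian if $d\le5$, whereas for every $d\ge6$ some Gaussian has twins with any prescribed number of components.

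***Index Terms***— Shape, invariant statistics, Gaussian mixtures, model order, distinct distances.

## 1. INTRODUCTION

Pairwise distances are a convenient way to describe an object, because they require neither a coordinate system nor a labeling of its points. Boutin and Kemper [1] proved that the unlabeled distances of a generic point-set determine it up to a rigid transformation. To allow for noise, Boutin and Comer [2] replaced the point-set by a planar Gaussian mixture with generic means, and represented it by the distribution of the distance between two samples. Boutin, King and Walther [3] proved that this representation is faithful in $\mathbb R^d$ for mixtures of at least $d+2$ Gaussians with identity covariance and generic means.

The argument in [2] compares two mixtures with the same number of components. In practice, this number must itself be inferred from the distances, so it is natural to ask how large an error they permit. For unweighted point-sets the question does not arise, since one simply counts the distances. For weighted points on a line, the ambiguities are those of phase retrieval, which are described by polynomial factorization [4, 5]. We know of no earlier study of the question for Gaussian mixtures.

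In this paper, we show that the answer changes twice as the dimension grows. Up to dimension three, the distances bound the number of components. In the plane we determine the worst case up to logarithmic factors, using the work of Guth and Katz [6] (Section 3). From dimension four on, there is no bound in general (Section 4). The distances still distinguish one component from several in dimensions four and five, but from dimension six on even this can fail (Section 5). Our unbounded examples have a common mean and covariances with repeated eigenvalues, so they do not conflict with the generic results above.

## 2. THE DISTANCE BETWEEN TWO COMPONENTS

A *mixture with $n$ components* is a distribution $\sum_{i=1}^n\alpha_i\,\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^d$ with positive weights, positive definite covariances and distinct pairs $(\mu_i,\Sigma_i)$. The distribution determines $n$ [7]. Let $\Delta$ be the squared distance between two independent samples. Two mixtures in $\mathbb R^d$ are *twins* if they give $\Delta$ the same law.

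We write $N_d(n)$ for the supremum of the number of components of a twin of a mixture with at most $n$ components. Appending an independent standard normal coordinate preserves twins, so $N_{d+1}(n)\ge N_d(n)$.

Following [2], we use the moment generating function. For small $|t|$ it is
$$E\,e^{t\Delta}=\sum_{i,j}\alpha_i\alpha_jM_{ij}(t),\qquad M_{ij}(t)=\det(I-2tS)^{-1/2}e^{\varphi(t)},$$
where $S=\Sigma_i+\Sigma_j$ and $\varphi(t)=t(\mu_i-\mu_j)^T(I-2tS)^{-1}(\mu_i-\mu_j)$. Note that $\varphi$ is rational, $\varphi(0)=0$ and $\varphi'(0)=\|\mu_i-\mu_j\|^2$.

Let $O$ be the set of eigenvalues of $S$ with odd multiplicity. We call $(O,\varphi)$ the *type* of the pair $(i,j)$. Setting $p=(d-|O|)/2$, we can write
$$M_{ij}(t)=\frac{K(t)}{P_{ij}(t)},\qquad K(t)=e^{\varphi(t)}\prod_{\lambda\in O}(1-2\lambda t)^{-1/2}.$$
Here $K$ depends only on the type, and $P_{ij}$ is a product of $p$ factors $1-2\lambda t$.

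**Lemma 1.** *For each type, the sum of $\alpha_i\alpha_j/P_{ij}$ over the pairs of that type is the same for two twins. In particular, the same types occur in both. Within a type with $p\le1$, the same spectra of $\Sigma_i+\Sigma_j$ occur in both.*

*Proof.* For the first claim, it suffices to show that the functions $K$ of distinct types are linearly independent over the rational functions. We use a standard argument from differential algebra.

Take a shortest relation $\sum_k f_kK_k=0$ with nonzero rational $f_k$. Divide it by $f_1K_1$ and differentiate. Since each $K_k'/K_k$ is rational, this gives a shorter relation, whose coefficients must all vanish. Thus $f_2K_2/(f_1K_1)$ is constant, and $K_2/K_1$ is rational.

It follows that $e^{2(\varphi_2-\varphi_1)}$ is rational. The exponential of a nonconstant rational function has an essential singularity on the Riemann sphere, so $\varphi_1=\varphi_2$. Then $\prod_{O_1}(1-2\lambda t)/\prod_{O_2}(1-2\lambda t)$ is the square of a rational function. This forces $O_1=O_2$, a contradiction.

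The second claim follows by setting $t=0$, because the weights are positive. The third follows because the functions $1/(1-2\lambda t)$ are linearly independent. ∎

If $d\le3$, then $p\le1$ always holds. For $d=2$ this is the linear independence invoked in [2]. That independence fails when $p=2$. Indeed, let $U[A,B]$ be the uniform law on $[A,B]$, understood as a point mass if $A=B$. Then
$$\frac1{(1-2At)(1-2Bt)}=\int\frac{U[A,B](ds)}{(1-2st)^2},\tag{1}$$
and cutting an interval in two gives a linear relation.

## 3. THE LOW-DIMENSIONAL CASE

We use two results of discrete geometry.

* A set in $\mathbb R^D$ with at most $s$ nonzero distances has at most $\binom{D+s}{D}$ points [8].
* Among $m\ge2$ points in the plane, there are $O(m^3\log m)$ quadruples with $\|p_1-p_2\|=\|p_3-p_4\|\neq0$ [6].

Apply the second result to the union of two $m$-point sets $Q,Q'$. By the Cauchy–Schwarz inequality, the pairs in $Q\times Q'$ realize at least $cm/\log(2m)$ distances, zero included. Here and below, $c$ and $C$ in estimates are positive absolute constants.

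**Theorem 1.** *For every $n\ge1$, with $\nu=n(n+1)/2$,*
$$\Big\lfloor\frac{(n+1)^2}{4}\Big\rfloor\le N_2(n)\le Cn^2\log^2(2n),\qquad N_3(n)\le \nu\binom{\nu+8}{9}.$$

*Proof.* Let $d\le3$, and consider an $N$-component twin of a mixture with at most $n$ components. By Lemma 1, the data
$$\big(\|\mu_i-\mu_j\|,\ \text{spectrum of }\Sigma_i+\Sigma_j\big),\qquad 1\le i,j\le N,\tag{2}$$
take at most $\nu$ values.

*Dimension three.* At least $N/\nu$ of the $\Sigma_i$ have the same Frobenius norm. For these,
$$\|\Sigma_i-\Sigma_j\|^2=4\|\Sigma_i\|^2-\|\Sigma_i+\Sigma_j\|^2.\tag{3}$$
The corresponding points $(\mu_i,\Sigma_i)\in\mathbb R^9$ therefore have at most $\nu-1$ nonzero distances, and [8] gives the bound.

*Upper bound in the plane.* We first make a counting observation, in which all subsets have at most $N$ elements. Let $f$ and $g$ be functions of pairs of points of sets $Z$ and $Z'$, respectively. Suppose that $|f(Q\times Q)|\ge\gamma|Q|$ for $Q\subset Z$, and that $|g(Q\times Q')|\ge\gamma'm$ for $m$-point sets $Q,Q'\subset Z'$. Then $(f,g)$ takes at least $\gamma\gamma'|P|$ values on the pairs of any $P\subset Z\times Z'$.

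To see this, let $Q_m$ be the set of points of $Z$ over which $P$ has at least $m$ points. For $v\in f(Q_1\times Q_1)$, let $m(v)$ be the largest $m$ with $v\in f(Q_m\times Q_m)$. At least $\gamma'm(v)$ values of $g$ occur together with $v$, and
$$\sum_vm(v)=\sum_m|f(Q_m\times Q_m)|\ge\gamma\sum_m|Q_m|=\gamma|P|.$$

Now write $\Sigma_i=s_iI+\begin{pmatrix}x_i&y_i\\y_i&-x_i\end{pmatrix}$ and $z_i=(x_i,y_i)$. The data (2) determine $\|\mu_i-\mu_j\|$, $s_i+s_j$ and $\|z_i+z_j\|$. These three functions satisfy the hypotheses above with constants $\gamma$, $1$ and $\gamma$, where $\gamma=c/\log(2N)$. Applying the observation twice gives $c^2N/\log^2(2N)\le\nu$, and hence $N\le Cn^2\log^2(2n)$.

*Lower bound.* We compare a sparse signal with its minimum-phase factor. Write $f^*(z)=f(1/z)$. A nonzero Laurent polynomial $f=\sum f_lz^l$ with nonnegative coefficients defines the mixture $\sum_l \frac{f_l}{f(1)}\mathcal N((l,0),I)$, whose distribution of distances depends only on $ff^*$. For $m+k=n$ with $m\ge1$ and $k\ge0$, set
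$$u=\sum_{i=1}^{m-1}z^i,\qquad v=\sum_{j=1}^k2^{-j}z^{jm},\qquad f=1+\varepsilon(u^*+v).$$
For $\varepsilon>0$ the polynomial $f$ has $n$ terms, and $ff^*$ has degree at most $L=m(k+1)-1$.

The map $g\mapsto gg^*$ sends real polynomials of degree at most $L$ to symmetric Laurent polynomials of degree at most $L$. Its derivative at $g=1$ is invertible. So for small $\varepsilon$, the equation $gg^*=ff^*$ has a solution
$$g=1+\varepsilon(u+v)+\varepsilon^2g_2+O(\varepsilon^3),\qquad g_2+g_2^*=uv+u^*v^*-uv^*-u^*v.$$
The exponents in $\{0,\dots,L\}$ missing from $1+u+v$ are $jm+i$, with $1\le j\le k$ and $1\le i<m$. At such an exponent, the coefficient of $g_2$ is at least $2^{-j}-2^{-j-1}>0$. Thus $g$ has $m(k+1)$ positive coefficients for small $\varepsilon>0$. Take $m=\lfloor(n+1)/2\rfloor$. ∎

## 4. UNBOUNDED AMBIGUITY IN DIMENSION FOUR

In dimension four, the poles contributed by different pairs of components can cancel. We use this to insert arbitrarily many components into one fixed mixture.

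**Theorem 2.** *There is a nine-component mixture in $\mathbb R^4$ that has a twin with $6J+3$ components for every $J\ge1$. Hence $N_d(n)=\infty$ for $d\ge4$ and $n\ge9$.*

*Proof.* Let $0<h<1/2$, and set
$$X_J=\{hi/J:\ i\in\mathbb Z,\ |i|\le J\},\qquad Y=\{-3,1,5\}.$$
For real functions $w,\eta$ on $X_J\times Y$, define the symmetric bilinear expression
$$G(w,\eta)(\zeta)=\sum\frac{w(a,b)\,\eta(a',b')}{(\zeta-a-a')(\zeta-b-b')}.$$
It lies in the space $V_J$ of real rational functions that are $O(\zeta^{-2})$ at infinity and have only simple poles, located in the disjoint sets $X_J+X_J$ and $Y+Y$. Note that $\dim V_1=9$.

If $w$ is a probability vector, the mixture
$$\sum w(a,b)\,\mathcal N\big(0,\ 4I+\operatorname{diag}(a,a,b,b)\big)$$
has $E\,e^{t\Delta}=G(w,w)(\zeta)/(4t^2)$, where $\zeta=1/(2t)-8$. We will find a positive $w$ on $X_1\times Y$ such that, for each $J$, some positive $\tilde w$ on $X_J\times Y$ satisfies $G(\tilde w,\tilde w)=G(w,w)$. The total masses then agree, because $\zeta^2G(w,w)\to(\sum w)^2$ at infinity.

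*Step 1: for each $h$ and generic $w$, the map $G(w,\cdot):\mathbb R^{X_1\times Y}\to V_1$ is invertible.*

The determinant is a polynomial in $w$, so one example suffices. Index the point $(hi,1+4j)$ by $(i,j)\in\{-1,0,1\}^2$. For $|i|,|j|\le2$, put $u_{i,j}=2+4j-hi\ne0$.

Let $\delta$ be the unit mass at index $(0,0)$. The kernel of $G(\delta,\cdot)$ consists of the arrays $\eta_{i,j}=u_{i,j}\theta_{i,j}$ for which $\theta$ has zero row and column sums. It has dimension four. The image is therefore the five-dimensional space of functions in $V_1$ with no pole at $\pm2h$, $-6$ or $10$.

Let $\xi$ be the sum of the unit masses at the indices $(\pm1,0)$ and $(0,\pm1)$. Then $G(\delta+\varepsilon\xi,\cdot)$ is invertible for small $\varepsilon\neq0$, provided that the residues of $G(\xi,\eta)$ at those four points cannot all vanish for a nonzero $\eta$ in the kernel.

For $i=\pm1$, the residue at $2hi$ is
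$$-\sum_j\frac{u_{i,j}\theta_{i,j}}{u_{2i,j}}=-hi\sum_j\frac{\theta_{i,j}}{u_{2i,j}}=\frac{4hi}{u_{2i,0}}\Big(\frac{\theta_{i,1}}{u_{2i,1}}-\frac{\theta_{i,-1}}{u_{2i,-1}}\Big).$$
Likewise, for $j=\pm1$, the residue at $2+8j$ is a nonzero multiple of $\theta_{1,j}/u_{1,2j}-\theta_{-1,j}/u_{-1,2j}$. Setting these residues to zero gives four equations that link the corners of $\theta$ in a cycle. They force the corners, and hence $\theta$, to vanish, because
$$u_{2,1}u_{-2,-1}u_{1,-2}u_{-1,2}-u_{2,-1}u_{-2,1}u_{1,2}u_{-1,-2}=-96h(16-h^2)\ne0.$$

*Step 2: choice of $h$ and $w$.*

For $0<x<1$, consider weights $\eta_{k,b}$ at the six points $(h(x+k),b)$, where $k\in\{-1,0\}$ and $b\in Y$. Write $w_{i,b}=w(hi,b)$. Outside $Y+Y$, the possible poles of $G(w,\eta)$ are the four points $h(x+l)$ with $l\in\{-2,-1,0,1\}$. The residues there are
$$(F_x\eta)_l=-\sum_{i+k=l}\ \sum_{b,b'\in Y}\frac{w_{i,b}\,\eta_{k,b'}}{b+b'-h(x+l)}.$$
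Call a $4\times6$ matrix *good* if it is surjective and has a strictly positive kernel vector. This is an open condition. The formula for $F_x$ extends continuously to $x\in[0,1]$ and to $h=0$, where it does not depend on $x$.

Let $w^0$ have rows $(28,5,5)$, $(0,0,0)$, $(33,10,5)$ for $i=-1,0,1$. At $(w,h)=(w^0,0)$, the matrix $-F_x$ is, after reordering, the direct sum of two copies of
$$\begin{pmatrix}28&5&5\\33&10&5\end{pmatrix}H,\qquad H=\Big(\frac1{b+b'}\Big)_{b,b'\in Y}.$$
The Cauchy matrix $H$ is invertible, so this product has rank two. Since $H(1,1,1)^T=\frac1{30}(-5,5,23)^T$, the product annihilates $(1,1,1)^T$.

Thus $F_x$ is good for all $x\in[0,1]$ whenever $(w,h)$ is near $(w^0,0)$. Fix such an $h>0$, and then such a strictly positive $w$ satisfying Step 1. Rescale $w$ to have mass one.

*Step 3: inserting components.*

Fix $J$, extend $w$ by zero, and let $\Lambda=G(w,\cdot):\mathbb R^{X_J\times Y}\to V_J$. Group the new points and the new poles according to $x\in\{1/J,\dots,(J-1)/J\}$. Then $\Lambda$ is block triangular, and its diagonal blocks are the matrices $F_x$ and the map of Step 1. Hence $\Lambda$ is surjective.

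Add up positive kernel vectors of the $F_x$. The image of this sum lies in $V_1$, so by Step 1 it can be cancelled by signed weights on $X_1\times Y$. This gives $\eta\in\ker\Lambda$ that is strictly positive at every new point.

The map $\tilde w\mapsto G(\tilde w,\tilde w)$ has the surjective derivative $2\Lambda$ at $w$. By the implicit function theorem, it is constant along a curve $\tilde w=w+\varepsilon\eta+O(\varepsilon^2)$. For small $\varepsilon>0$, all $6J+3$ entries of $\tilde w$ are positive. ∎

## 5. THE CASE OF A SINGLE GAUSSIAN

We now ask whether the distances can at least distinguish one component from several. By (1), in dimensions four and five this reduces to a question about intervals.

**Lemma 2.** *Let $\alpha_1,\dots,\alpha_N>0$ sum to one, and let $\tau_i\in\mathbb R$ and $r_i\ge0$. Let $(R_{ij})$ be symmetric, with $R_{ii}=2r_i$ and $|r_i-r_j|\le R_{ij}\le r_i+r_j$. If*
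$$\sum_{i,j}\alpha_i\alpha_j\,U[\tau_i+\tau_j-R_{ij},\ \tau_i+\tau_j+R_{ij}]=U[-2,2],$$
*then $\tau_i=0$ and $R_{ij}=2$ for all $i,j$.*

*Proof.* The terms with $i=j$ show that $r_i>0$ and $|\tau_i|\le1-r_i$. Draw $i,j$ independently with law $\alpha$. Write $\tau,r$ for the values at $i$ and $\tau',r'$ for those at $j$, and set $T=\tau+\tau'$ and $R=R_{ij}$. Comparing first, second and fourth moments gives
$$E\tau=0,\qquad E[3T^2+R^2]=4,\qquad E[5T^4+10T^2R^2+R^4]=16.$$
With $W=3T^2+R^2-4$, it follows that
$$\tfrac14EW^2+E[T^2R^2]-ET^4=0.\tag{4}$$
Set
$$s=E\tau^2,\quad q=Er^2,\quad e=1-Er,\quad z=E[|\tau|r],\quad v=E[\tau^2r],\quad y=E[\tau\tau'R^2].$$
Since $|R^2-r^2-r'^2|\le2rr'$ and $E\tau=0$, we have $y\ge-2z^2$. Using in turn $(W-6\tau\tau')^2\ge0$, $R^2\ge(r-r')^2$ and $\tau^2\le(1-r)^2$, we get
$$\begin{aligned}
EW^2&\ge12E[W\tau\tau']-36s^2=36s^2+12y,\\
E[T^2R^2]&=2E[\tau^2R^2]+2y\ge2E[\tau^2(r^2-2r)]+4ev+2sq+2y,\\
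ET^4&=2E\tau^4+6s^2\le2E[\tau^2(r^2-2r)]+2s+6s^2.
\end{aligned}$$
Substituting in (4) yields
$$0\ge s\kappa+4ev-10z^2,\qquad\text{where }\kappa=3s+2q-2.\tag{5}$$

Next we use $6s+ER^2=4$ and $R\le r+r'$, which give $3s+q+(1-e)^2\ge2$. Let $\beta=E[r(1-r)]$, so that $q=1-e-\beta$ and $s\le E(1-r)^2=e-\beta$. Then
$$3e-e^2+\beta\le3s\le3e-3\beta.$$
Consequently
$$z\le\beta\le\frac{e^2}4,\qquad s\ge\frac{2e}3,\qquad\kappa\ge\operatorname{Var}r=e-e^2-\beta\ge e\Big(1-\frac{5e}4\Big).\tag{6}$$
In particular $\kappa\ge0$. Also $z^2\le(1-e)v$, by the Cauchy–Schwarz inequality.

Suppose that $e>0$. Then $s>0$, and so $v>0$. If $e>5/7$, the right side of (5) is at least $(14e-10)v>0$. If $e\le5/7$, then by (6) it is at least
$$s\kappa-\frac{10-14e}{1-e}z^2\ \ge\ \frac{e^2\,(21e^3+5e^2-36e+16)}{24(1-e)}.$$
This is positive too, because
$$3(21e^3+5e^2-36e+16)=(3e-2)^2(7e+11)+4(1-e).$$
Both cases contradict (5). Hence $e=0$, so all $r_i=1$ and all $\tau_i=0$. Finally, $R\le2$ and $ER^2=4$ give $R_{ij}=2$. ∎

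**Theorem 3.** *If $d\le5$, every twin of a single Gaussian is a single Gaussian of the same shape. In $\mathbb R^6$, for every $N\ge1$, the Gaussian $\mathcal N(0,\operatorname{diag}(1,1,2,2,3,3))$ is a twin of the $N$-component mixture*
$$\frac1N\sum_{k=0}^{N-1}\mathcal N\Big(0,\ \Big(1+\frac{2k}N\Big)I+\frac1N\operatorname{diag}(0,0,1,1,2,2)\Big).$$
*Thus $N_d(1)=1$ for $d\le5$, and $N_d(1)=\infty$ for $d\ge6$.*

*Proof. Dimension six.* Put $\zeta=1/(2t)$ and $f_m=1/(\zeta-2-2m/N)$. By partial fractions,
$$M_{kl}(t)=\zeta^3f_{k+l}f_{k+l+1}f_{k+l+2}=\frac{N^2\zeta^3}8\,(f_{k+l}-2f_{k+l+1}+f_{k+l+2}).$$
The sum over $k$ and $l$ telescopes:
$$E\,e^{t\Delta}=\frac{\zeta^3}8(f_0-2f_N+f_{2N})=\frac1{(1-4t)(1-8t)(1-12t)}.$$
This does not depend on $N$, and $N=1$ is the stated Gaussian. (The telescoping identity is the classical subdivision rule for the linear B-spline, written in the divided-difference form of Curry and Schoenberg [9].)

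*Dimension at most five.* Let $\sum\alpha_i\mathcal N(\mu_i,\Sigma_i)$ be a twin of $\mathcal N(\mu,\Sigma)$. By Lemma 1, all its pairs have one type, with $\varphi=0$. So the $\mu_i$ coincide. It suffices to show that every $\Sigma_i+\Sigma_j$ has the spectrum of $2\Sigma$, since (3) then makes the $\Sigma_i$ coincide as well. If $p\le1$, this is part of Lemma 1.

Let $p=2$. The spectrum of $\Sigma_i+\Sigma_j$ is $A_{ij},A_{ij},B_{ij},B_{ij}$ with $A_{ij}\le B_{ij}$, together with a fixed number $2\lambda$ if $d=5$. Define $A,B$ in the same way for $2\Sigma$. A compactly supported law is determined by its moments, so Lemma 1 and (1) give
$$\sum_{i,j}\alpha_i\alpha_jU[A_{ij},B_{ij}]=U[A,B].\tag{7}$$
If $A=B$, we are done. Otherwise, we verify the hypotheses of Lemma 2.

Let $\mathcal C$ be the set of real symmetric $5\times5$ matrices $X$ whose spectrum has the form $a,a,b,b,0$ with $a\le b$. Let $X_i=\Sigma_i-\lambda I$ if $d=5$, and $X_i=\Sigma_i\oplus0$ if $d=4$. Then all $X_i$ and all $X_i+X_j$ belong to $\mathcal C$. For $X\in\mathcal C$, the number $b=b(X)$ is always the second largest eigenvalue, counted with multiplicity.

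We claim that $b(X+X')\le b(X)+b(X')$ whenever $X$, $X'$ and $X+X'$ lie in $\mathcal C$.

* If $b(X)\ge0$, then $b(X)$ is also the largest eigenvalue of $X$, and the claim is Weyl's inequality. The same holds if $b(X')\ge0$.
* Otherwise, both matrices are negative semidefinite with one-dimensional kernels. A null vector of $X+X'$ is then a null vector of both. On its orthogonal complement, $b$ is the largest eigenvalue of each of the three matrices, and the claim follows.

The midpoint $(a+b)/2=\operatorname{tr}X/4$ is linear in $X$. So the half-length $r(X)=b(X)-\operatorname{tr}X/4$ is subadditive in the same sense, and $r(-X)=r(X)$. Applying this also to $X_i=(X_i+X_j)+(-X_j)$, we obtain
$$|r(X_i)-r(X_j)|\le r(X_i+X_j)\le r(X_i)+r(X_j).$$
After the affine change of variable taking $[A,B]$ to $[-2,2]$, equation (7) therefore satisfies the hypotheses of Lemma 2. We conclude that $[A_{ij},B_{ij}]=[A,B]$ for all $i,j$. ∎

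## 6. CONCLUSION

The distribution of distances bounds the number of components of every finite Gaussian mixture in $\mathbb R^d$ if and only if $d\le3$. It always distinguishes one component from several if and only if $d\le5$. In the plane, an $n$-component mixture can be confused with one having on the order of $n^2$ components, and this is the worst case up to a factor of order $\log^2n$.

We have not determined the exact order of $N_2(n)$ or the growth exponent of $N_3(n)$. The finiteness of $N_d(n)$ is settled here except when $d\in\{4,5\}$ and $2\le n\le8$.
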